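\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Community Bail Funds with Blocking:\\ An Elementary Proof of the Fluid Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community bail funds (CBFs) post bail from a pool of donations and recover part of the money after trial. Zhang and Pender model a fund that blocks requests exceeding its balance. Their main theorem says that the scaled balance converges in probability, uniformly on bounded intervals, to the solution of a distributed delay equation. This paper gives a short proof of that theorem. We assume Poisson arrivals, independent marks, donations and requests of finite mean, and a request density with $\sup_z zf_b(z)<\infty$. This is their Lipschitz condition, and it covers their exponential model. The proof traps the balance between two funds whose acceptance thresholds are deterministic. It uses the ordinary law of large numbers and an induction over the requests, and needs no martingales, stochastic integrals or tightness. Finally, when donations have an exponential moment, we show that the error probabilities decay exponentially in the scaling parameter.
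\end{abstract}

\section{Introduction}

\subsection{Background: Community Bail Funds}

A community bail fund (CBF) pays bail for defendants who would otherwise wait for trial in jail. Money enters through donations and leaves when bail is posted. It comes back, less fees, when the case ends. Because a fund with a low balance must turn requests away, each decision affects the later ones through both the payment and its delayed return.

Zhang and Pender \cite{ZP} describe this feedback with a \emph{blocking model}. Their main theorem (``Fluid Limit of the Blocking Model'', Section 5.3.2 of \cite{ZP}) identifies the behavior of a high-volume fund. Their argument splits the centered payments and returns into four processes and bounds second moments by discretizing double stochastic integrals. It then applies the inequalities of Doob and Gronwall.

In this paper, we prove the theorem from one observation: \emph{a defendant never returns more than was posted}. On every sample path, accepting more requests therefore lowers the balance at all times. This lets us bound the blocking fund above and below by funds that have no feedback.

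\subsection{Connection to Fluid Limits of Non-Markovian Systems}

We know of no other proof for this model, but there are efficient methods for related systems. Delattre, Fournier and Hoffmann \cite{DFH} couple interacting Hawkes processes to Poisson processes driven by the deterministic limit. They bound the expected discrepancy by Poisson compensation and a Gronwall-type lemma. Forien, Pang and Pardoux \cite{FPP} combine such a coupling with a law of large numbers in Skorokhod space to treat epidemics. Izyumtseva, KhudaBukhsh, Gomes and Rempa{\l}a \cite{IKGR} use the Glivenko--Cantelli theorem and Gronwall's inequality for an epidemic with random resistance thresholds. Wang and Chakraborty \cite{WC} treat loss queues through a reflection map with memory and a uniform law of large numbers over a Vapnik--Chervonenkis class.

The couplings of \cite{DFH,FPP} are the closest to our argument, and the idea of replacing the random state by a deterministic path is the same. Applied to a CBF, that method needs a law of large numbers for a fund without feedback. It then needs a filtration, a compensation formula and a Gronwall estimate to control the feedback. We keep the first step and replace the rest by a termwise comparison of finite sums. We never take the expectation of a quantity that involves the blocking process.

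The other ingredients are also classical. Two-sided bounds by coupled lower and upper functions come from the theory of integral inequalities, see for example Walter \cite{Walter}. Widening error envelopes are standard in Wormald's differential equation method, where they are enforced by supermartingales, see Bennett and Dudek \cite{BD}. Our contribution is to show that, for a CBF, monotonicity enforces the envelope path by path.

\section{Stochastic Models for CBFs}\label{sec:model}

In this section, we recall two models from \cite{ZP} and state our assumptions.

\subsection{The Partial Fulfillment Model}

Here a request that exceeds the balance receives whatever money is left. Zhang and Pender also single out as a main result the identification of this rule with the Skorokhod map. We give a short proof of it in Section \ref{sec:partial}, which is independent of the rest of the paper.

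\subsection{The Blocking Model}

Here a request that exceeds the balance receives nothing. If request $j$ is accepted at its arrival time $a_j$, the fund pays $b_j$ and recovers $(1-p_j)b_j$ after a delay $s_j$. This model is the subject of Section \ref{sec:blocking}.

\subsection{Notation and Assumptions}\label{sec:assumptions}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$M_0$ & initial capital, a nonnegative constant\\ \hline
$\eta\ge1$ & scaling parameter\\ \hline
$N^d_\eta,\ N^b_\eta$ & Poisson processes of donations and requests, with rates $\eta\lambda_d,\ \eta\lambda_b>0$\\ \hline
$a_1<a_2<\cdots$ & jump times of $N^b_\eta$ (the dependence on $\eta$ is suppressed)\\ \hline
$d_i\ge0$ & donation sizes, with mean $d^*$\\ \hline
$b_j\ge0$ & request sizes, with density $f_b$\\ \hline
$p_j\in[0,1]$ & poundage rates, with mean $p^*$\\ \hline
$s_j\ge0$ & trial times, with distribution function $F_s$\\ \hline
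$\|x\|_T$ & $\sup_{0\le t\le T}|x(t)|$\\ \hline
\end{tabular}
\end{center}

The four sequences are i.i.d., with laws that do not depend on $\eta$. They are independent of each other and of the two independent Poisson processes. We assume that $d_i$ and $b_j$ have finite means and that
\begin{equation}\label{eq:L}
L:=\lambda_b\sup_{z\ge0}zf_b(z)<\infty .
\end{equation}
Condition \eqref{eq:L} is the one used in \cite{ZP}. For exponential requests, $L=\lambda_b/e$. It implies that the truncated mean
\[
H(z):=\E\big[b_1\ind{b_1\le z}\big]=\int_0^{z^+}vf_b(v)\,dv,\qquad z\in\R,
\]
is Lipschitz with constant $L/\lambda_b$.

\section{Partial Fulfillment and the Skorokhod Map}\label{sec:partial}

In this section, the data are deterministic. We derive the jump formula of \cite{ZP}, which is a form of Lindley's recursion, and sum it.

\begin{theorem}[Skorokhod Map as Partial Fulfillment]\label{thm:partial}
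Let $0<a_1<a_2<\cdots\to\infty$ and $b_j\ge0$. Let $G$ be nondecreasing, right-continuous, and continuous at each $a_j$, with $G(0)\ge0$. Put
\[
M(t)=G(t)-\sum_{a_j\le t}b_j,\qquad I(t)=\sup_{u\le t}\,(-M(u))^+,\qquad M^*=M+I .
\]
Then $M^*(t)=G(t)-\sum_{a_j\le t}b_j\wedge M^*(a_j-)$.
\end{theorem}

\begin{proof}
Since $M$ is nondecreasing between requests, $I$ vanishes on $[0,a_1)$ and is constant on each $[a_j,a_{j+1})$. At a request, $I(a_j)=\max\{I(a_j-),\,b_j-M(a_j-)\}$, so $I$ jumps by $(b_j-M^*(a_j-))^+$. Sum these jumps and use $b-(b-z)^+=b\wedge z$.
\end{proof}

\section{The Bail Fund with Blocking}\label{sec:blocking}

\subsection{Scaling of the Blocking Model}

The scaled blocking process, written $M^{B,R}_\eta$ in \cite{ZP}, is
\begin{equation}\label{eq:M}
M_\eta(t)=\underbrace{M_0+\frac1\eta\sum_{i=1}^{N^d_\eta(t)}d_i}_{\text{Capital and Donations}}
-\underbrace{\frac1\eta\sum_{j=1}^{N^b_\eta(t)}c_j(t)\,\ind{b_j\le M_\eta(a_j-)}}_{\text{Bail Paid Less Bail Returned}},
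\end{equation}
where we have combined the payment and the return of request $j$ into its net cost
\begin{equation}\label{eq:c}
c_j(t):=b_j-(1-p_j)\,b_j\,\ind{t>a_j+s_j}\ \ge\ 0 .
\end{equation}
We discard a null set so that $0<a_1<a_2<\cdots\to\infty$ and $N^d_\eta$ is finite at all times. Equation \eqref{eq:M} then defines $M_\eta$ one request at a time.

\subsection{Convergence to the Fluid Limit}

We proceed in three steps:
\begin{enumerate}
\item A fund with a deterministic threshold obeys a law of large numbers (Section \ref{sec:threshold}).
\item Two such funds trap the blocking process (Section \ref{sec:sandwich}).
\item The two thresholds can be taken arbitrarily close to the fluid limit (Section \ref{sec:main}).
\end{enumerate}

\subsubsection{Funds with Deterministic Thresholds}\label{sec:threshold}

Fix $T>0$. We remove the feedback from \eqref{eq:M} by testing each request against a given function.

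\begin{definition}[Threshold Fund]
For $x\in C[0,T]$ and $t\in[0,T]$, let
\begin{align*}
\Phi_\eta[x](t)&:=M_0+\frac1\eta\sum_{i=1}^{N^d_\eta(t)}d_i-\frac1\eta\sum_{j=1}^{N^b_\eta(t)}c_j(t)\,\ind{b_j\le x(a_j)},\\
\Phi[x](t)&:=M_0+\lambda_dd^*t-\lambda_b\int_0^tH(x(u))\big[1-(1-p^*)F_s(t-u)\big]\,du .
\end{align*}
\end{definition}

The factor in square brackets lies in $[0,1]$, so for $x,y\in C[0,T]$,
\begin{equation}\label{eq:lip}
\big|\Phi[x](t)-\Phi[y](t)\big|\le L\int_0^t|x(u)-y(u)|\,du .
\end{equation}

\begin{lemma}[Fluid Equation]\label{lem:fixed}
The equation $m=\Phi[m]$ has exactly one solution in $C[0,T]$. If $F_s$ has a density $f_s$, then $m$ is continuously differentiable and
\begin{equation}\label{eq:dde}
m'(t)=\lambda_dd^*-\lambda_bH(m(t))+(1-p^*)\lambda_b\int_0^tH(m(u))f_s(t-u)\,du .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

\begin{lemma}[Convergence without Feedback]\label{lem:lln}
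For each deterministic $x\in C[0,T]$, we have $\|\Phi_\eta[x]-\Phi[x]\|_T\to0$ in probability as $\eta\to\infty$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:lln}.
\end{proof}

\subsubsection{Trapping the Blocking Process}\label{sec:sandwich}

The next lemma is the only place where we deal with the feedback. It involves no probability.

\begin{lemma}[Sandwich]\label{lem:sandwich}
Let $x,y\in C[0,T]$. On any sample path for which
\[
x\le\Phi_\eta[y]\quad\text{and}\quad\Phi_\eta[x]\le y\quad\text{on }[0,T],
\]
we have $x\le M_\eta\le y$ on $[0,T]$.
\end{lemma}

\begin{proof}
We show by strong induction on $k\ge1$ that $x\le M_\eta\le y$ on $[0,T]\cap[0,a_k)$. This suffices because $a_k\to\infty$.

Take $t$ in this set. Every request $j$ with $a_j\le t$ has $j<k$, so there are none when $k=1$. For each such $j$, the induction hypothesis holds on $[0,a_j)$, and taking left limits gives $x(a_j)\le M_\eta(a_j-)\le y(a_j)$. Hence
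\[
\ind{b_j\le x(a_j)}\le\ind{b_j\le M_\eta(a_j-)}\le\ind{b_j\le y(a_j)}.
\]
Multiplying by $c_j(t)\ge0$ and summing over these $j$ gives the two middle inequalities in
\[
x(t)\le\Phi_\eta[y](t)\le M_\eta(t)\le\Phi_\eta[x](t)\le y(t).
\]
The outer two hold by assumption.
\end{proof}

\subsubsection{Convergence of the Scaled Model}\label{sec:main}

\begin{theorem}[Fluid Limit with Blocking]\label{thm:main}
Under the assumptions of Section \ref{sec:assumptions}, the equation
\begin{equation}\label{eq:fluid}
m(t)=M_0+\lambda_dd^*t-\lambda_b\int_0^tH(m(u))\,du+(1-p^*)\lambda_b\int_0^tH(m(u))F_s(t-u)\,du
\end{equation}
has a unique continuous solution on $[0,\infty)$. For every $T>0$,
\[
\sup_{0\le t\le T}|M_\eta(t)-m(t)|\overset{P}{\longrightarrow}0\qquad\text{as }\eta\to\infty .
\]
If $F_s$ has a density, then $m$ solves the distributed delay equation \eqref{eq:dde}.
\end{theorem}

\begin{proof}
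Equation \eqref{eq:fluid} reads $m=\Phi[m]$, so Lemma \ref{lem:fixed}, applied for every $T$, gives the statements about $m$. For the convergence, fix $\epsilon>0$ and set
\[
x(t)=m(t)-\epsilon e^{Lt},\qquad y(t)=m(t)+\epsilon e^{Lt}.
\]
By \eqref{eq:lip}, both $\Phi[x](t)$ and $\Phi[y](t)$ are within $L\int_0^t\epsilon e^{Lu}\,du=\epsilon e^{Lt}-\epsilon$ of $m(t)$. Therefore
\[
x+\epsilon\le\Phi[y]\qquad\text{and}\qquad\Phi[x]\le y-\epsilon .
\]
If $\Phi_\eta[x]$ and $\Phi_\eta[y]$ are uniformly within $\epsilon$ of $\Phi[x]$ and $\Phi[y]$, then Lemma \ref{lem:sandwich} applies and $x\le M_\eta\le y$ on $[0,T]$. Thus
\begin{equation}\label{eq:bound}
\P\big(\|M_\eta-m\|_T>\epsilon e^{LT}\big)\le
\P\big(\|\Phi_\eta[x]-\Phi[x]\|_T>\epsilon\big)+\P\big(\|\Phi_\eta[y]-\Phi[y]\|_T>\epsilon\big).
\end{equation}
The right side tends to zero by Lemma \ref{lem:lln}, and $\epsilon$ is arbitrary.
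\end{proof}

\paragraph{Remark.}
The integral equation in \cite{ZP} is printed with $\lambda_bd^*t$ in place of $\lambda_dd^*t$. The differential equation in the same statement has the correct rate $\lambda_d$. As in the displayed process of that theorem, the trial times in \eqref{eq:c} are not rescaled.

\medskip
Inequality \eqref{eq:bound} also transfers tail bounds from the threshold funds to the blocking fund. In the exponential model, this strengthens the mode of convergence.

\begin{corollary}[Exponential Error Bound]\label{cor:exp}
Assume in addition that $\E[e^{\theta d_1}]<\infty$ for some $\theta>0$. For all $T,\epsilon>0$, there are $A,\kappa>0$ such that
\[
\P(\|M_\eta-m\|_T>\epsilon)\le Ae^{-\kappa\eta}\qquad\text{for all }\eta\ge1 .
\]
Hence $\|M_\eta-m\|_T\to0$ almost surely along integer $\eta$, however the systems are placed on a common probability space.
\end{corollary}

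\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

\section{Conclusion}

In this paper, we proved the fluid limit of Zhang and Pender by comparing the blocking fund with two funds that have deterministic thresholds. The comparison rests on the nonnegativity of each request's net cost. The Poisson assumption enters the convergence proof through Lemma \ref{lem:lln}, which concerns a system without feedback. To extend the theorem to another stream of distinct, positive, locally finite arrival times, one only needs to verify that lemma.

\begin{thebibliography}{9}

\bibitem{BD} P.~Bennett and A.~Dudek. A gentle introduction to the differential equation method and dynamic concentration. arXiv:2007.01994, 2020.

\bibitem{DFH} S.~Delattre, N.~Fournier and M.~Hoffmann. High dimensional Hawkes processes. arXiv:1403.5764, 2014.

\bibitem{FPP} R.~Forien, G.~Pang and \'E.~Pardoux. Multi-patch multi-group epidemic model with varying infectivity. arXiv:2111.06231, 2021.

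\bibitem{IKGR} O.~Izyumtseva, W.~R.~KhudaBukhsh, M.~G.~M.~Gomes and G.~A.~Rempa{\l}a. From individual-based stochastic epidemics to heterogeneous SIR equations. arXiv:2608.22122, 2026.

\bibitem{Walter} W.~Walter. \emph{Differential and Integral Inequalities}. Springer, 1970.

\bibitem{WC} M.~Wang and P.~Chakraborty. Volterra--Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607, 2026.

\bibitem{ZP} Y.~Zhang and J.~Pender. Community bail fund systems: Fluid limits and approximations. arXiv:2507.05490, 2025.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

If $h$ is continuous and $k$ is integrable on $[0,T]$, then $t\mapsto\int_0^th(t-v)k(v)\,dv$ is continuous by dominated convergence. So $\Phi$ maps $C[0,T]$ into itself. By \eqref{eq:lip}, it is a contraction with constant $1/2$ for Bielecki's complete norm $\sup_{t\le T}e^{-2Lt}|x(t)|$. Banach's fixed point theorem gives a unique $m$.

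If $F_s$ has a density, Fubini's theorem gives
\[
\int_0^tH(m(u))F_s(t-u)\,du=\int_0^t\int_0^vH(m(u))f_s(v-u)\,du\,dv .
\]
The inner integral is continuous in $v$, so differentiating \eqref{eq:fluid} yields \eqref{eq:dde}. \qed

\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}

Expanding $c_j(t)$ writes $\Phi_\eta[x]-M_0$ as donations minus payments plus returns. Each of these three processes is nondecreasing in $t$ and starts at zero. Let $X_\eta$ be any one of them, and let $\lambda$ be the corresponding rate, $\lambda_d$ or $\lambda_b$.

Fix $t>0$. Given their number, the Poisson arrivals in $[0,t]$, listed in random order, are independent and uniform. Thus $X_\eta(t)$ has the law of $\eta^{-1}\sum_{k=1}^NZ_k$. Here $N$ is Poisson with mean $\eta\lambda t$, and the $Z_k$ are i.i.d.\ copies of an integrable variable $Z$, independent of $N$. With $U$ uniform on $[0,t]$ and independent of the marks, the three cases are as follows.
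\[
\begin{array}{l|l|l}
 & Z & \mu(t):=\lambda t\,\E[Z]\\ \hline
\text{donations} & d_1 & \lambda_dd^*t\\[2pt]
\text{payments} & b_1\ind{b_1\le x(U)} & \lambda_b\int_0^tH(x(u))\,du\\[2pt]
\text{returns} & (1-p_1)b_1\ind{b_1\le x(U)}\ind{s_1<t-U} & (1-p^*)\lambda_b\int_0^tH(x(u))F_s(t-u)\,du
\end{array}
\]
In the last row, $\P(s_1<t-u)=F_s(t-u)$ for all but countably many $u$. The law of $Z$ does not depend on $\eta$, and $N/\eta\to\lambda t$ in probability. The law of large numbers therefore gives $X_\eta(t)\to\mu(t)$ in probability.

P\'olya's grid argument makes this uniform. The function $\mu=\E[X_\eta]$ is nondecreasing, and it is continuous as in Appendix \ref{app:fixed}. Given $\delta>0$, choose $0=t_0<\dots<t_n=T$ with $\mu(t_k)-\mu(t_{k-1})\le\delta$. Monotonicity of $X_\eta$ and $\mu$ gives
\begin{equation}\label{eq:grid}
\|X_\eta-\mu\|_T\le\delta+\max_{0\le k\le n}|X_\eta(t_k)-\mu(t_k)| .
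\end{equation}
Hence $\|X_\eta-\mu\|_T\to0$ in probability. The three limits, with their signs, add up to $\Phi[x]-M_0$. \qed

\subsection{Proof of Corollary \ref{cor:exp}}\label{app:exp}

In Appendix \ref{app:lln}, the variable $Z$ is either $d_1$ or is bounded by $\|x\|_T$. So for each fixed $t$, as $\theta\to0$,
\[
\frac1\eta\log\E\big[e^{\theta\eta(X_\eta(t)-\mu(t))}\big]=\lambda t\,\E\big[e^{\theta Z}-1-\theta Z\big]=O(\theta^2).
\]
Markov's inequality with small $\theta$ of each sign shows that $\P(|X_\eta(t)-\mu(t)|>\delta)$ decays exponentially in $\eta$. By \eqref{eq:grid} and a finite union bound, so does the right side of \eqref{eq:bound}. Replacing $\epsilon$ by $\epsilon e^{-LT}$ gives the stated bound, and the Borel--Cantelli lemma gives the almost sure convergence. \qed

\end{document}
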